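# Self-normalized inequalities of type Dzhaparidze and van Zanten without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Grama and Liu bounded the probability that a supermartingale is large while a random variance proxy $G_n^y$, or its analogue $G_n^0(\beta)$ of order $\beta$, stays below a level fixed in advance. We ask whether this level may be replaced by the observed value of the proxy. For martingales it may not. We prove that for independent summands it may, at no cost and with no assumption of symmetry or boundedness. Thus Bennett's bound, evaluated at the observed pair $(S_n,G_n^y)$, is a valid $p$-value. The order $\beta$ may also be chosen after seeing the data. For $1<\beta<2$ we determine the worst tail of $S_n/G_n^0(\beta)^{1/\beta}$ up to a constant factor. For $\beta=2$ we determine it exactly: beyond an absolute threshold it equals the standard normal tail.

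**Keywords:** Bennett's inequality; self-normalized sums; demi-supermartingales; missing factor; exact tail bounds

**AMS Subject Classification:** 60E15; 60F10; 60G50

## 1. Introduction

Let $S_n=\xi_1+\dots+\xi_n$. For summands bounded above by $y$, the inequalities of Bennett [1] and Freedman [13] control the tail of $S_n$ by
$$
B_1(x,y,v)=\inf_{\lambda\ge0}\exp\{-\lambda x+\psi_y(\lambda)v^2\},\qquad \psi_y(\lambda)=\frac{e^{\lambda y}-1-\lambda y}{y^2},\quad \psi_0(\lambda)=\frac{\lambda^2}2,
$$
where $v^2$ bounds the variance. Dzhaparidze and van Zanten [9] dispensed with boundedness by adding the squares of the large differences to the variance; see also Bercu and Touati [3] and Delyon [8]. Fan, Grama and Liu [12] reduced the resulting proxy to
$$
G_n^y=\sum_{i=1}^n\Big(\mathbf E(\xi_i^2\mathbf 1_{\{\xi_i\le y\}}\mid\mathcal F_{i-1})+\xi_i^2\mathbf 1_{\{\xi_i>y\}}\Big),
$$
and introduced its counterpart
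$$
G_n^0(\beta)=\sum_{i=1}^n\Big(\mathbf E((\xi_i^-)^\beta\mid\mathcal F_{i-1})+(\xi_i^+)^\beta\Big).
$$
For supermartingale differences, $1<\beta<2$ and $q=\beta/(\beta-1)$, their results give
$$
\mathbf P(S_n\ge x,\ G_n^y\le v^2)\le B_1(x,y,v),\tag{1.1}
$$
$$
\mathbf P(S_n\ge x,\ G_n^0(\beta)\le v^\beta)\le \exp\{-C(\beta)(x/v)^q\},\qquad C(\beta)=(\beta-1)\beta^{-q}.\tag{1.2}
$$

Both proxies are random, yet $v$ has to be named beforehand. *Can one insert the observed proxy in place of $v$?* For martingales the law of the iterated logarithm forbids it. The method of mixtures [5] restores a valid bound at the price of a logarithmic factor in the normalizer.

For independent symmetric summands one can condition on the absolute values. This gives tail bounds for $S_n/V_n(\beta)$, where $V_n(\beta)^\beta=\sum_i|\xi_i|^\beta$; see Efron [10], Section 3 of [12], and Fan [11]. For $\beta=2$ the missing factor is known in this setting [2, 19]. Without symmetry the conditioning is unavailable, and the known bounds enlarge the normalizer. An example is
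$$
\mathbf P\big(|S_n|\ge x(4\sigma_n+V_n(2))\big)\le4e^{-x^2/2},\qquad \sigma_n^2=\mathbf ES_n^2,\tag{1.3}
$$
for independent centered summands [6, Chapter 2]; see also [7]. Cramér-type theorems [14, 15] are more precise, but they require the summands to be individually small.

We show that independence alone gives a positive answer. Theorem 2.1 states that
$$
\mathbf P\Big(B_1\big(S_n,y,\sqrt{G_n^y}\big)\le\alpha\Big)\le\alpha .
$$
Theorem 2.2 does the same for (1.2), simultaneously in $\beta$, and finds the best exponent and the missing factor. Theorem 2.3 states that
$$
\sup\mathbf P\big(S_n\ge x\sqrt{G_n^0}\big)=1-\Phi(x),\qquad x\ge x_0,
$$
where $\Phi$ is the standard normal distribution function and $x_0$ is an absolute constant.

The closest earlier result is due to Ming, Ramdas, Shen, Wang and Waudby-Smith [16]. For independent $\xi_i\ge-1$ with nonpositive means they proved
$$
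\mathbf P\Big(\sup_{0\le\lambda\le1}\prod_i(1+\lambda\xi_i)\ge1/\alpha\Big)\le\alpha,
$$
by showing that normalized elementary symmetric polynomials form a demi-supermartingale, a notion going back to Newman and Wright [17]. Our maximal inequality is of the same kind. We work directly in the parameter $\lambda$, need no lower bound on the summands, and have to deal with factors that are not monotone in $\xi_i$. The proof of Theorem 2.3 uses the slicing and change of measure familiar from [15], together with a Berry–Esseen bound of Chen and Shao [4].

Section 2 contains the main results and Section 3 an application. The three theorems are proved in Sections 4–6.

## 2. Main results

From now on $\xi_1,\dots,\xi_n$ are independent integrable random variables with $\mathbf E\xi_i\le0$, not all almost surely zero. The conditional expectations in $G_n^y$ and $G_n^0(\beta)$ are then ordinary expectations. Both proxies are positive, and $G_n^0(2)=G_n^0$. Suprema of probabilities are taken over all $n$ and all such sequences.

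**Theorem 2.1.** *Assume $\mathbf E(\xi_i^-)^2<\infty$ for all $i$. Then, for all $y\ge0$ and $0<\alpha<1$,*
$$
\mathbf P\Big(B_1\big(S_n,y,\sqrt{G_n^y}\big)\le\alpha\Big)\le\alpha.\tag{2.1}
$$
*In particular, for all $t>0$,*
$$
\mathbf P\Big(S_n\ge\sqrt{2tG_n^y}+\frac{yt}3\Big)\le e^{-t}.\tag{2.2}
$$

Since $B_1$ decreases in $x$ and increases in $v$, inequality (2.1) contains (1.1) for independent summands. If $\xi_i\le y$ for all $i$, it is Bennett's inequality. For $y=0$ it reads
$$
\mathbf P\Big(S_n\ge x\Big(\sum_{i}(\xi_i^+)^2+\sum_{i}\mathbf E(\xi_i^-)^2\Big)^{1/2}\Big)\le e^{-x^2/2},\qquad x>0.\tag{2.3}
$$

The theorem fails for martingales. Stop a simple random walk at the first time $k$ at which it reaches $\sqrt{3tk}+yt/3$. This time is finite by the law of the iterated logarithm, and $G_k^y\le3k/2$. So the probability in (2.2) tends to one as $n\to\infty$.

We turn to moments of lower order. For $1<\beta\le2$ and $q=\beta/(\beta-1)$, put
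$$
\kappa_\beta=\sup_{u>0}\frac{e^{-u}-1+u}{u^\beta}<1,\qquad C^*(\beta)=C(\beta)\,\kappa_\beta^{-1/(\beta-1)},\qquad T_n(\beta)=\frac{S_n^+}{G_n^0(\beta)^{1/\beta}},
$$
with $T_n(\beta)=0$ if $G_n^0(\beta)=\infty$.

**Theorem 2.2.** *For all $t>0$,*
$$
\mathbf P\Big(\sup_{1<\beta\le2}C^*(\beta)\,T_n(\beta)^{\beta/(\beta-1)}\ge t\Big)\le e^{-t}.\tag{2.4}
$$
*Moreover, for each $\beta\in(1,2)$ there is a constant $K_\beta$ such that, for all $x\ge1$,*
$$
K_\beta^{-1}x^{-q/2}e^{-C^*(\beta)x^q}\le\sup\mathbf P(T_n(\beta)\ge x)\le K_\beta\, x^{-q/2}e^{-C^*(\beta)x^q}.\tag{2.5}
$$

Hence $C^*(\beta)$ is the best constant in the exponent. For instance, $C^*(2)=1/2$, and $C^*(3/2)\approx0.918$ against $C(3/2)=4/27$. The lower bound in (2.5) comes from the lower tail of a Poisson law.

At $\beta=2$ the extremal problem has an exact solution.

**Theorem 2.3.** *There is an absolute constant $x_0$ such that, for all $x\ge x_0$,*
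$$
\sup\mathbf P\big(S_n\ge x\sqrt{G_n^0}\big)=1-\Phi(x),\tag{2.6}
$$
*the supremum being over sequences with $\mathbf E(\xi_i^-)^2<\infty$ for all $i$.*

The upper bound in (2.6) holds for every $n$, with no error term and no moment of $\xi_i^+$ beyond the first. Some threshold is needed, since a single random sign gives probability $1/2$ at $x=\sqrt{2/3}$. We have not computed $x_0$. Together with (2.3), the theorem gives the bound $C(1-\Phi(x))$ for all $x>0$, with $C$ absolute.

All three theorems concern $S_n$ only; unlike [12], we make no claim about $\max_{k\le n}S_k$.

## 3. Application to self-normalized deviations

Let the $\xi_i$ be centered and square integrable. Applying (2.3) to $(\xi_i)$ and to $(-\xi_i)$ improves (1.3) to
$$
\mathbf P\Big(|S_n|\ge x\sqrt{\sigma_n^2+V_n(2)^2}\Big)\le2e^{-x^2/2}.
$$
For $x\ge x_0$ the right-hand side can be replaced by $2(1-\Phi(x))$.

The one-sided form gives a confidence bound that uses only the lower semivariance.

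**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent with common mean $\mu$, and assume $\sum_i\mathbf E((X_i-\mu)^-)^2\le b$ for some $b>0$. For $0<x<\sqrt n$, the function*
$$
\Psi(m)=\sum_{i=1}^n(X_i-m)-x\Big(b+\sum_{i=1}^n((X_i-m)^+)^2\Big)^{1/2}
$$
*has a unique zero $\widehat\mu$, and $\mathbf P(\widehat\mu\ge\mu)\le e^{-x^2/2}$. If $x\ge x_0$, then $\mathbf P(\widehat\mu\ge\mu)\le1-\Phi(x)$.*

*Proof.* The function $\Psi$ is concave, with $\Psi(-\infty)=+\infty$ and $\Psi(+\infty)=-\infty$. It is therefore strictly decreasing, and $\{\widehat\mu\ge\mu\}=\{\Psi(\mu)\ge0\}$. This event is null if every $X_i$ is constant. Otherwise apply (2.3) and (2.6) to $\xi_i=X_i-\mu$. ∎

Suppose the $X_i$ are i.i.d. with variance $\sigma^2\in(0,\infty)$ and $b=n\mathbf E((X_1-\mu)^-)^2$. The law of large numbers gives $\Psi(\overline X_n-s/\sqrt n)/\sqrt n\to s-x\sigma$ almost surely, so
$$
\widehat\mu=\overline X_n-(1+o(1))\,x\sigma/\sqrt n .
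$$
For $x\ge x_0$ the bound thus has the width suggested by the central limit theorem, and its nominal level is guaranteed for every $n>x^2$.

## 4. Proof of Theorem 2.1

In all three proofs we may assume $\mathbf E\xi_i=0$. Indeed, if $\mathbf E\xi_i<0$, replace $\xi_i$, independently and with probability $\varepsilon$, by the constant $(1-\varepsilon)|\mathbf E\xi_i|/\varepsilon$. The new variables are centered. For small $\varepsilon$ these constants exceed $y$, so the expectation terms of the proxies do not increase. When no replacement occurs, the sum is unchanged and the proxies are no larger. The original probability is therefore at most $(1-\varepsilon)^{-n}$ times the new one, and we let $\varepsilon\to0$.

Fix $y\ge0$ and define
$$
g_\lambda(z)=\begin{cases}e^{\lambda z},&z\le y,\\ 1+\lambda z,&z>y.\end{cases}
$$
For $y>0$ this function jumps down at $y$, so the usual order on $\mathbf R$ is not the right one. Call a Borel set $A$ *$\lambda$-lower* if $z'\in A$ whenever $z\in A$ and $g_\mu(z')\le g_\mu(z)$ for all $0\le\mu\le\lambda$. A $\lambda$-lower set is also $\lambda'$-lower for every $\lambda'\ge\lambda$.

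**Lemma 4.1.** *Let $\mathbf E\xi=0$, $\lambda>0$ and $\gamma\ge0$. Assume*
$$
\mathbf E[\xi(e^{\lambda\xi}-1);\,\xi\le y]\le\gamma\qquad\text{and}\qquad \mathbf E[(\xi-\gamma)e^{\lambda\xi};\,\xi\le y]\le0.\tag{4.1}
$$
*Then, for every $\lambda$-lower set $A$,*
$$
J(A):=\mathbf E[\partial_\lambda g_\lambda(\xi)-\gamma g_\lambda(\xi);\,\xi\in A]\le0 .
$$

*Proof.* The integrand is $h(\xi)$, where $h(z)=(z-\gamma)e^{\lambda z}$ for $z\le y$ and $h(z)=z-\gamma(1+\lambda z)$ for $z>y$. Since $g_\lambda(z)\ge1+\lambda z$, we have $\mathbf Eg_\lambda(\xi)\ge1$. The first condition in (4.1) then gives $J(\mathbf R)\le0$.

Suppose that $A$ contains a point $z_0>y$ with $h(z_0)>0$, that is, $z_0/(1+\lambda z_0)>\gamma$. We claim that $A$ contains every $z$ with $h(z)<0$. If such a $z$ exceeds $y$, then $z<z_0$, and so $z\in A$. If $z\le y$, then $z<\gamma$, and for $\mu\le\lambda$,
$$
\mu z\le\frac{\mu z_0}{1+\mu z_0}\le\log(1+\mu z_0).
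$$
Again $z\in A$. Hence $J(A)\le J(\mathbf R)\le0$.

Otherwise $h\le0$ on $A\cap(y,\infty)$, so $J(A)\le J(A')$ with $A'=A\cap(-\infty,y]$. The set $A'$ is empty or a left half-line. If $A'\subset(-\infty,\gamma]$, then $J(A')\le0$. If not, then $h>0$ on $(-\infty,y]\setminus A'$, and $J(A')\le J((-\infty,y])\le0$ by the second condition in (4.1). ∎

**Lemma 4.2.** *Let $c_1,\dots,c_n$ be nondecreasing $C^1$ functions on $[0,\infty)$ vanishing at $0$. Assume that (4.1) holds with $\xi=\xi_i$ and $\gamma=c_i'(\lambda)$, for all $i$ and all $\lambda>0$. Put*
$$
L(\lambda)=\prod_{i=1}^n g_\lambda(\xi_i)e^{-c_i(\lambda)} .
$$
*Then $\mathbf P(\sup_{\lambda\ge0}L(\lambda)\ge e^t)\le e^{-t}$ for all $t>0$.*

*Proof.* Let $A$ be $\mu$-lower. By Lemma 4.1, the function
$$
\lambda\mapsto e^{-c_i(\lambda)}\mathbf E[g_\lambda(\xi_i);\,\xi_i\in A]
$$
is nonincreasing on $[\mu,\infty)$. Differentiation under the expectation is justified by $|\partial_\lambda g_\lambda(z)|\le|z|e^{\lambda y}$.

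Take $K>1$ and $0=\lambda_0<\dots<\lambda_m$, and set $\Gamma_j=\{L(\lambda_l)\le K\text{ for all }l\le j\}$. If all coordinates but the $i$th are fixed, the section of $\Gamma_{j-1}$ is $\lambda_{j-1}$-lower. Change $\lambda_{j-1}$ into $\lambda_j$ in the factors of $L$, one factor at a time, conditioning each time on the other coordinates. This yields
$$
\mathbf E[L(\lambda_j);\Gamma_{j-1}]\le\mathbf E[L(\lambda_{j-1});\Gamma_{j-1}].
$$
Consequently,
$$
\mathbf E[L(\lambda_j);\Gamma_j]+K\,\mathbf P(\Gamma_{j-1}\setminus\Gamma_j)\le\mathbf E[L(\lambda_{j-1});\Gamma_{j-1}].
$$
Since $L(0)=1$, summation over $j$ gives $\mathbf P(\Gamma_m^c)\le1/K$. Let the grid increase to a dense set, use the continuity of $L$, and let $K\uparrow e^t$. ∎

The next lemma is what allows the expectation term of $G_n^y$ to ignore the values above $y$.

**Lemma 4.3.** *Let $\mathbf E\xi=0$ and $b=\mathbf E[\xi^2;\xi\le y]<\infty$. Then (4.1) holds with $\gamma=b\,\psi_y'(\lambda)$ for all $\lambda>0$.*

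*Proof.* The first condition holds because $(e^{\lambda z}-1)/z$ increases in $z$ and equals $\psi_y'(\lambda)$ at $z=y$. The second is trivial if $y=0$. By scaling we may therefore take $y=1$, and we must prove
$$
\theta:=\frac{\mathbf E[\xi e^{\lambda\xi};\xi\le1]}{\mathbf E[e^{\lambda\xi};\xi\le1]}\le b(e^\lambda-1).
$$

Put $w=1-\xi$ and $M_k=\mathbf E[w^k;w\ge0]$ for $k=0,1,2$. Then $M_1\ge\mathbf Ew=1\ge M_0$ and $M_1^2\le M_0M_2$. Hence the numbers
$$
a=\frac{M_2}{M_1},\qquad u=a-1,\qquad p=\frac{aM_0}{M_1}-1
$$
satisfy $0\le p\le u$.

Under the probability measure $w^+d\mathbf P/M_1$, the mean of $w$ is $a$. Apply Jensen's inequality under this measure to the convex functions $e^{-\lambda w}$ and $(1-e^{-\lambda w})/w$. We get
$$
\mathbf E[we^{-\lambda w};w\ge0]\ge M_1e^{-\lambda a},\qquad
\mathbf E[e^{-\lambda w};w\ge0]\le M_0-M_1\frac{1-e^{-\lambda a}}a=M_1\frac{p+e^{-\lambda a}}a .
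$$
The ratio of the two expectations is $1-\theta$, so
$$
\theta\le\frac{pe^{\lambda a}-u}{pe^{\lambda a}+1}.
$$
If $pe^{\lambda a}\le u$, we are done. Otherwise write $pe^{\lambda a}=ue^{\delta a}$, where $0<\delta\le\lambda$. Then
$$
\theta\le u\,\frac{e^{\delta a}-1}{ue^{\delta a}+1}\le u(e^\delta-1),
$$
because the last inequality rearranges to $1-u(e^\delta-1)\le e^{-\delta u}$. On the other hand, the arithmetic–geometric mean inequality with weights $1/a$ and $u/a$ gives
$$
b=M_0-2M_1+M_2=M_1\frac{p+u^2}a\ge p^{1/a}u^{u/a}=ue^{\delta-\lambda}.
$$
Thus $b(e^\lambda-1)\ge u(e^\delta-e^{\delta-\lambda})\ge u(e^\delta-1)\ge\theta$. ∎

*Proof of Theorem 2.1.* By Lemma 4.3, we may apply Lemma 4.2 with $c_i(\lambda)=\psi_y(\lambda)\mathbf E[\xi_i^2;\xi_i\le y]$. For $z>y$,
$$
\log(1+\lambda z)\ge\lambda z-\tfrac12\lambda^2z^2\ge\lambda z-\psi_y(\lambda)z^2 .
$$
Therefore $\log L(\lambda)\ge\lambda S_n-\psi_y(\lambda)G_n^y$ for all $\lambda$, that is, $\sup_\lambda L(\lambda)\ge1/B_1(S_n,y,\sqrt{G_n^y})$. This proves (2.1).

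For (2.2), use $\psi_y(\lambda)\le\lambda^2/(2(1-\lambda y/3))$ at the random point $\lambda$ given by $1/\lambda=y/3+\sqrt{G_n^y/(2t)}$. On the event in (2.2) this gives $\lambda S_n-\psi_y(\lambda)G_n^y\ge t$. ∎

## 5. Proof of Theorem 2.2

Take $y=0$ in the definition of $g_\lambda$, and put
$$
c_i(\lambda)=\mathbf E\big(e^{-\lambda\xi_i^-}-1+\lambda\xi_i^-\big).
$$
With $\gamma=c_i'(\lambda)$, the first condition in (4.1) is an equality and the second is trivial. So Lemma 4.2 applies to the corresponding product $L(\lambda)$, which does not depend on $\beta$.

Let $a_\beta=\sup_{u>0}(u-\log(1+u))/u^\beta$. Since $\log(1+u)>1-e^{-u}$ for $u>0$, we have $a_\beta\le\kappa_\beta$. For $\beta<2$ the suprema defining $a_\beta$ and $\kappa_\beta$ are attained, and so $a_\beta<\kappa_\beta$. Write $G_n^0(\beta)=A+B$, where $A=\sum_i(\xi_i^+)^\beta$ and $B=\sum_i\mathbf E(\xi_i^-)^\beta$. If $B<\infty$, then
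$$
\sup_{\lambda\ge0}\log L(\lambda)\ge\sup_{\lambda\ge0}\big\{\lambda S_n-\lambda^\beta(a_\beta A+\kappa_\beta B)\big\}=\frac{C(\beta)(S_n^+)^q}{(a_\beta A+\kappa_\beta B)^{1/(\beta-1)}}.\tag{5.1}
$$

In the rest of this section, $c$ and $C$ are positive constants depending only on $\beta$. The next lemma supplies the missing factor.

**Lemma 5.1.** *Let $1<\beta<2$, $B<\infty$, $\lambda>0$ and $M=\kappa_\beta\lambda^\beta B$. Then, for all $t>0$,*
$$
\mathbf P\Big(\sum_{i=1}^n\log g_\lambda(\xi_i)\ge t+M\Big)\le CM^{-1/2}e^{-t}.
$$

*Proof.* Put $u_i=\lambda\xi_i$, $\eta_i=\log g_\lambda(\xi_i)$, $c_i=c_i(\lambda)$ and $d_i=\kappa_\beta\mathbf E(u_i^-)^\beta$. Then $\mathbf Ee^{\eta_i}=1+c_i$, $c_i\le d_i$ and $\sum_i d_i=M$. Set $\delta_i=d_i-\log(1+c_i)\ge0$.

Choose $r\in(0,1)$ and $K>3r$, depending only on $\beta$, such that $e^{-u}-1+u\le\frac12\kappa_\beta u^\beta$ for positive $u\notin[3r,K]$. Let $\mathbf Q$ have density $\prod_i e^{\eta_i}/(1+c_i)$, and write $Q(X)=\sup_s\mathbf Q(s\le X\le s+r)$. Cutting $[t+M,\infty)$ into intervals of length $r$ bounds the probability in the lemma by
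$$
\frac{e^{-t}}{1-e^{-r}}\,\exp\Big\{-\sum_i\delta_i\Big\}\,Q\Big(\sum_i\eta_i\Big).\tag{5.2}
$$
The $\eta_i$ are independent under $\mathbf Q$, so the Kolmogorov–Rogozin inequality [18, Chapter 2] gives
$$
Q\Big(\sum_i\eta_i\Big)\le C\Big(\sum_i(1-Q(\eta_i))\Big)^{-1/2}.
$$
It suffices to prove
$$
\delta_i+1-Q(\eta_i)\ge c\,d_i.\tag{5.3}
$$
Indeed, one of $\sum_i\delta_i$ and $\sum_i(1-Q(\eta_i))$ is then at least $cM/2$, and in either case (5.2) is at most $CM^{-1/2}e^{-t}$.

If $d_i\ge\kappa_\beta r^\beta/2$, then $\delta_i\ge d_i-\log(1+d_i)\ge cd_i$. Otherwise $\mathbf P(u_i>-r)\ge1/2$ and $1+c_i\le2$. Put $p_i=\mathbf P(-K\le u_i\le-3r)$. Then
$$
\mathbf Q(\eta_i>-r)\ge e^{-r}/4,\qquad \mathbf Q(\eta_i\le-3r)\ge e^{-K}p_i/2 .
$$
An interval of length $r$ misses one of these two half-lines, so $1-Q(\eta_i)\ge cp_i$. By the choice of $r$ and $K$, we also have $c_i\le d_i/2+Cp_i$. Hence $d_i\le2(d_i-c_i)+Cp_i\le2\delta_i+Cp_i$, and (5.3) follows. ∎

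*Proof of Theorem 2.2.* The right-hand side of (5.1) is at least $C^*(\beta)T_n(\beta)^q$. Thus Lemma 4.2 gives (2.4).

Now fix $\beta<2$ and write $a=a_\beta$, $\kappa=\kappa_\beta$ and $t=C^*(\beta)x^q$. We may assume $B<\infty$. Define $\varepsilon>0$ by $(1+\varepsilon)^{-1/q}=a/\kappa$.

On $\{A>\varepsilon B\}$ we have $aA+\kappa B\le\theta\kappa(A+B)$, where $\theta=(1+\varepsilon a/\kappa)/(1+\varepsilon)<1$. By (5.1) and Lemma 4.2,
$$
\mathbf P(T_n(\beta)\ge x,\ A>\varepsilon B)\le\exp\{-\theta^{-1/(\beta-1)}t\}\le Ct^{-1/2}e^{-t}.
$$

Next choose $\lambda$ so that $M=\kappa\lambda^\beta B$ equals $t/(\beta-1)$. Then $\lambda xB^{1/\beta}=\beta M=t+M$. For $0\le s\le\varepsilon$ we have $(1+s)^{1/\beta}\ge1+as/(\beta\kappa)$. So, on $\{T_n(\beta)\ge x,\ A\le\varepsilon B\}$,
$$
\sum_i\log g_\lambda(\xi_i)\ge\lambda S_n-a\lambda^\beta A\ge\beta M\Big(1+\frac AB\Big)^{1/\beta}-a\lambda^\beta A\ge t+M .
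$$
Lemma 5.1 now gives the upper bound in (2.5).

For the lower bound, let $\tau>0$ attain the supremum defining $\kappa$. Then
$$
e^{-\tau}-1+\tau=\kappa\tau^\beta,\qquad\tau(1-e^{-\tau})=\beta\kappa\tau^\beta .
$$
Put $\mu=(x/(1-e^{-\tau}))^q$, so that $\mu-x\mu^{1/\beta}=\mu e^{-\tau}$. Take $\xi_i=\mu/n-I_i$, where the $I_i$ are independent Bernoulli variables with mean $\mu/n$. Then $G_n^0(\beta)\le\mu+n(\mu/n)^\beta$, and this bound tends to $\mu$ as $n\to\infty$. With $\Pi_\mu$ a Poisson variable of mean $\mu$, we obtain
$$
\sup\mathbf P(T_n(\beta)\ge x)\ge\mathbf P(\Pi_\mu<\mu e^{-\tau})\ge c\mu^{-1/2}\exp\{-\mu(1-e^{-\tau}-\tau e^{-\tau})\}.
$$
The last step is Stirling's formula at the largest integer below $\mu e^{-\tau}$. Finally,
$$
1-e^{-\tau}-\tau e^{-\tau}=(\beta-1)\kappa\tau^\beta,\qquad \mu=x^q(\beta\kappa)^{-q}\tau^{-\beta},
$$
so the exponent equals $-C^*(\beta)x^q$. ∎

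## 6. Proof of Theorem 2.3

Write $G=G_n^0$. In this section $c$, $c_0$ and $C$ are positive absolute constants. The symbol $O^*(D)$ denotes a quantity bounded in modulus by $CD(1+D)^C$. Define
$$
\phi(u)=u-\tfrac12(u^+)^2,\qquad w(u)=(u^-)^2+\min\{u^+,1\}^2,\qquad
\rho(u)=\begin{cases}u^2,&u<-1,\\|u|^3,&|u|\le1,\\u,&u>1,\end{cases}
$$
and
$$
\ell(\lambda)=\lambda S_n-\tfrac12\lambda^2G,\qquad N(\lambda)=\sum_i\mathbf Ew(\lambda\xi_i),\qquad D(\lambda)=\sum_i\mathbf E\rho(\lambda\xi_i).
$$
The functions $N$ and $D$ are continuous and increase from $0$ to $\infty$. The following relations come from the same pointwise relations for $w$ and $\rho$:
$$
sD(\lambda)\le D(s\lambda)\le s^3D(\lambda),\qquad N(s\lambda)\ge s^2N(\lambda)-sD(s\lambda)\qquad(s\ge1),\tag{6.1}
$$
$$
N(s\lambda)\le s^2N(\lambda)+D(\lambda)\qquad(0<s\le1).\tag{6.2}
$$

The function $1+u+\frac12(u^-)^2-e^{\phi(u)}$ is positive for $u\ne0$. Its behavior at $0$ and at $\pm\infty$ shows that it lies between $c_0\rho(u)$ and $C\rho(u)$. Since $\mathbf E\xi_i=0$ and $1+s\le e^s$, it follows that
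$$
\mathbf Ee^{\ell(\lambda)}\le e^{-c_0D(\lambda)}.\tag{6.3}
$$
The gain in (6.3) will be shown to outweigh every error of normal approximation.

Introduce the conjugate measure $d\mathbf P_\lambda=e^{\ell(\lambda)}d\mathbf P/\mathbf Ee^{\ell(\lambda)}$. Under it the $\xi_i$ are still independent.

**Lemma 6.1.** *With $N=N(\lambda)$ and $D=D(\lambda)$, we have*
$$
\mathbf E_\lambda\ell(\lambda)=\tfrac12N+O^*(D),\qquad\mathrm{Var}_\lambda\,\ell(\lambda)=N+O^*(D),\qquad\mathbf E_\lambda(\lambda^2G-N)^2=O^*(D),
$$
*and $\sum_i\mathbf E_\lambda|\lambda\xi_i|^k=O^*(D)$ for $3\le k\le8$.*

*Proof.* Fix $i$ and put $u=\lambda\xi_i$, $d=\mathbf E\rho(u)$, $v=\mathbf Ew(u)$, $b=\mathbf E(u^-)^2$ and $z=\mathbf Ee^{\phi(u)}$. By independence it suffices to show that
$$
\mathbf E_\lambda\phi(u)-\tfrac12(b+v),\qquad\mathrm{Var}_\lambda\phi(u)-v,\qquad\mathbf E_\lambda(u^+)^2+b-v,\qquad\mathbf E_\lambda|u|^k\quad(3\le k\le8)\tag{6.4}
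$$
are all $O^*(d)$.

Since $\mathbf E|u|\le1+d$, we have $\mathbf P(|u|\le2(1+d))\ge1/2$. Therefore $z\ge\frac12e^{-4(1+d)^2}$.

Suppose $d>1$. From $\phi(u)\le2-|u|$ we get $\mathbf P_\lambda(|u|>s)\le e^{2-s}/z$. Thus $\mathbf E_\lambda|u|^k\le C(1+d)^{2k}$ for $1\le k\le8$. As $b\le v\le1+d$, the claim follows.

Suppose $d\le1$. Then $z\ge c$ and $b\le v\le2d^{2/3}$, so $(v+d)^2\le Cd$. Also $z=1+\frac12b+O(d)$, whence $1/z=1+O(v+d)$. Uniformly on $\mathbf R$, with $O(\rho)$ standing for $O(\rho(u))$,
$$
\phi e^\phi=u+\tfrac12(u^-)^2+\tfrac12w+O(\rho),\qquad\phi^2e^\phi=w+O(\rho),
$$
$$
(u^+)^2e^\phi=w-(u^-)^2+O(\rho),\qquad|u|^ke^\phi=O(\rho)\quad(3\le k\le8).
$$
Taking expectations and dividing by $z$ shows that the quantities in (6.4) are $O(d)$. ∎

We use the following result of Chen and Shao [4, Theorem 2.1]. Let $W=\sum_i\zeta_i$, where $\zeta_i$ is a centered function of $\xi_i$ and $\mathbf EW^2=1$. Let $\Theta$ be a function of $(\xi_1,\dots,\xi_n)$, and let $\Theta_i$ be a function of $(\xi_j)_{j\ne i}$. Then
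$$
\sup_s|\mathbf P(W+\Theta\le s)-\Phi(s)|\le6.1\sum_i\mathbf E|\zeta_i|^3+\mathbf E|W\Theta|+\sum_i\mathbf E|\zeta_i(\Theta-\Theta_i)|.\tag{6.5}
$$

**Lemma 6.2.** *Let $x$ exceed a sufficiently large absolute constant. Assume $N(\lambda)=x^2$ and $D=D(\lambda)\le\log^2x$. Then*
$$
\mathbf P\big(S_n\ge x\sqrt G,\ |\lambda\sqrt G-x|\le1\big)\le e^{-c_0D}(1-\Phi(x))+CDx^{-2}e^{-x^2/2}.
$$

*Proof.* Put $U=\ell(\lambda)-x^2/2$, $m=\mathbf E_\lambda U$ and $\sigma^2=\mathrm{Var}_\lambda U$. Write
$$
\lambda^2G-x^2=m'+R,\qquad R=\sum_ir_i,\qquad r_i=(\lambda\xi_i^+)^2-\mathbf E_\lambda(\lambda\xi_i^+)^2,
$$
where $m'$ is a constant. By Lemma 6.1, the numbers $m$, $\sigma^2-x^2$ and $m'^2+\mathbf E_\lambda R^2$ are $O^*(D)$. In particular $x/2\le\sigma\le2x$.

On the event in the lemma,
$$
-U\le\tfrac12(\lambda\sqrt G-x)^2\le\Delta:=\min\Big\{\frac12,\ \frac{m'^2+R^2}{x^2}\Big\}.
$$
Let $f(s)=e^{-s}\mathbf 1_{\{s\ge0\}}$. Then $e^{-U}\mathbf 1_{\{U+\Delta\ge0\}}\le f(U+\Delta)+2\Delta$, and $\mathbf E_\lambda\Delta=O^*(D)x^{-2}$. By (6.3), the probability in the lemma is at most
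$$
e^{-c_0D-x^2/2}\big(\mathbf E_\lambda f(U+\Delta)+O^*(D)x^{-2}\big).\tag{6.6}
$$

Apply (6.5) under $\mathbf P_\lambda$ with
$$
\zeta_i=\frac{\phi(\lambda\xi_i)-\mathbf E_\lambda\phi(\lambda\xi_i)}\sigma,\qquad W=\frac{U-m}\sigma,\qquad\Theta=\frac\Delta\sigma .
$$
Let $\Theta_i$ be obtained from $\Theta$ on replacing $R$ by $R-r_i$. Lemma 6.1 gives
$$
\sum_i\mathbf E_\lambda|\zeta_i|^3=O^*(D)x^{-3},\qquad \sum_i\mathbf E_\lambda\zeta_i^2r_i^2\le\sum_i\mathbf E_\lambda(\zeta_i^4+r_i^4)=O^*(D).
$$
Expanding the product and using the Cauchy–Schwarz inequality,
$$
\mathbf E_\lambda W^2R^2\le3\mathbf E_\lambda R^2+\sum_i\mathbf E_\lambda\zeta_i^2r_i^2=O^*(D).
$$
Since $2|W|\le1+W^2$, this yields $\mathbf E_\lambda|W\Theta|=O^*(D)x^{-3}$.

Next, $\sigma x^2|\Theta-\Theta_i|\le2|r_i||R-r_i|+r_i^2$, and $R-r_i$ is independent of $\xi_i$. So, by the Cauchy–Schwarz inequality again,
$$
\sigma x^2\sum_i\mathbf E_\lambda|\zeta_i(\Theta-\Theta_i)|\le2\mathbf E_\lambda R^2+\sum_i\mathbf E_\lambda(1+\zeta_i^2)r_i^2=O^*(D).
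$$

Thus the Kolmogorov distance between the $\mathbf P_\lambda$-law of $U+\Delta$ and $\mathcal N(m,\sigma^2)$ is $O^*(D)x^{-3}$. The densities of $\mathcal N(m,\sigma^2)$ and $\mathcal N(0,x^2)$ differ by at most $C(|m|+|\sigma-x|)x^{-2}=O^*(D)x^{-2}$. As $f$ has total variation $2$ and integral $1$,
$$
\mathbf E_\lambda f(U+\Delta)=\int f(xs)\,d\Phi(s)+O^*(D)x^{-2}=e^{x^2/2}(1-\Phi(x))+O^*(D)x^{-2}.
$$
Insert this in (6.6) and use $e^{-c_0D}|O^*(D)|\le CD$. ∎

*Proof of Theorem 2.3.* For independent random signs, $G/n\to1$ almost surely. The central limit theorem then shows that the supremum in (2.6) is at least $1-\Phi(x)$.

For the converse, let $x$ be large. Let $\lambda$ be the smallest number at which $N(\lambda)=x^2$ or $D(\lambda)=\log^2x$, and put $D=D(\lambda)$. For $j\in\mathbf Z$ set
$$
s_j=(1+1/x)^j,\qquad\lambda_j=s_j\lambda,\qquad D_j=D(\lambda_j),
$$
$$
F_j=\big\{S_n\ge x\sqrt G,\ x\le\lambda_j\sqrt G<x+1\big\}.
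$$
The events $F_j$ partition $\{S_n\ge x\sqrt G\}$. On $F_j$ we have $\ell(\lambda_j)\ge(x^2-1)/2$, so (6.3) gives
$$
\mathbf P(F_j)\le Ce^{-x^2/2}e^{-c_0D_j}\,\mathbf P_{\lambda_j}(F_j).\tag{6.7}
$$
If $N(\lambda_j)$ is at distance at least $\delta>0$ from $[x^2,(x+1)^2]$, then (6.7), Lemma 6.1 and Chebyshev's inequality imply
$$
\mathbf P(F_j)\le Ce^{-x^2/2}D_j\delta^{-2}.\tag{6.8}
$$

*The slices $j\le-1$.* Here $1-s_j\ge1/(x+1)$. By (6.2),
$$
x^2-N(\lambda_j)\ge(1-s_j)x^2-\log^2x\ge(1-s_j)x^2/2 .
$$
Also $D_j\le s_jD$ by (6.1). So (6.8) yields
$$
\mathbf P(F_j)\le Ce^{-x^2/2}\,\frac D{x^4}\,\frac{s_j}{(s_j-1)^2}.\tag{6.9}
$$

*The slices $j\ge2$, when $N(\lambda)=x^2$.* We show that (6.9) still holds. Note that $(x+1)^2\le s_jx^2$. If $D_j\le(s_j-1)x^2/2$, then (6.1) gives
$$
N(\lambda_j)-(x+1)^2\ge s_j(s_j-1)x^2/2 .
$$
In that case (6.8) and $D_j\le s_j^3D$ imply (6.9). Otherwise $D_j>(s_j-1)x^2/2\ge s_j/2$, and hence
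$$
e^{-c_0D_j}\le\frac{CD_j}{D_j^4}\le\frac{Cs_j^3D}{s_j^2(s_j-1)^2x^4}.
$$
Now (6.9) follows from (6.7).

Since $s/(s-1)^2\le(\log s)^{-2}$, the sum of the right-hand side of (6.9) over $j\ne0$ is at most $CDx^{-2}e^{-x^2/2}$.

*The remaining slices.* If $N(\lambda)=x^2$, only $F_0\cup F_1$ is left, and it is contained in the event of Lemma 6.2. If $N(\lambda)<x^2$, then $D=\log^2x$, and $D_j\ge(1+j/x)D$ for $j\ge0$ by (6.1). In this case (6.7) gives
$$
\sum_{j\ge0}\mathbf P(F_j)\le Cxe^{-c_0D}e^{-x^2/2}\le CDx^{-2}e^{-x^2/2}.
$$

Collecting the estimates and using $e^{-x^2/2}\le Cx(1-\Phi(x))$, we obtain in both cases
$$
\mathbf P\big(S_n\ge x\sqrt G\big)\le(1-\Phi(x))\Big(e^{-c_0D}+\frac{CD}x\Big),\qquad0\le D\le\log^2x .
$$
The last factor is convex in $D$ and equals $1$ at $D=0$. At $D=\log^2x$ it is less than $1$ as soon as $x$ exceeds an absolute constant $x_0$. It is therefore at most $1$ on the whole interval, which proves (2.6). ∎

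## References

1. G. Bennett, Probability inequalities for the sum of independent random variables, *J. Amer. Statist. Assoc.* 57 (1962).
2. V. Bentkus and D. Dzindzalieta, A tight Gaussian bound for weighted sums of Rademacher random variables, *Bernoulli* 21 (2015).
3. B. Bercu and A. Touati, Exponential inequalities for self-normalized martingales with applications, *Ann. Appl. Probab.* 18 (2008).
4. L. H. Y. Chen and Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, *Bernoulli* 13 (2007).
5. V. H. de la Peña, M. J. Klass and T. L. Lai, Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, *Ann. Probab.* 32 (2004).
6. V. H. de la Peña, T. L. Lai and Q.-M. Shao, *Self-Normalized Processes*, Springer, 2009.
7. V. H. de la Peña and G. Pang, Exponential inequalities for self-normalized processes with applications, *Electron. Commun. Probab.* 14 (2009).
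8. B. Delyon, Exponential inequalities for sums of weakly dependent variables, *Electron. J. Probab.* 14 (2009).
9. K. Dzhaparidze and J. H. van Zanten, On Bernstein-type inequalities for martingales, *Stochastic Process. Appl.* 93 (2001).
10. B. Efron, Student's $t$-test under symmetry conditions, *J. Amer. Statist. Assoc.* 64 (1969).
11. X. Fan, Self-normalized deviation inequalities with application to $t$-statistics, arXiv:1611.08436.
12. X. Fan, I. Grama and Q. Liu, Martingale inequalities of type Dzhaparidze and van Zanten, arXiv:1404.4776.
13. D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* 3 (1975).
14. L. Gao, Q.-M. Shao and J. Shi, Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean, *Ann. Statist.* 50 (2022).
15. B.-Y. Jing, Q.-M. Shao and Q. Wang, Self-normalized Cramér-type large deviations for independent random variables, *Ann. Probab.* 31 (2003).
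16. J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, Combining e-values using demi-supermartingales, arXiv:2603.10329.
17. C. M. Newman and A. L. Wright, Associated random variables and martingale inequalities, *Z. Wahrsch. Verw. Gebiete* 59 (1982).
18. V. V. Petrov, *Limit Theorems of Probability Theory*, Oxford University Press, 1995.
19. I. Pinelis, An asymptotically Gaussian bound on the Rademacher tails, *Electron. J. Probab.* 17 (2012).
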